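\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\from}{\leftarrow}
\newcommand{\D}{\mathcal{D}_\mu}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LPN}{\mathsf{LPN}}
\newcommand{\Aenc}{A_{\mathrm{enc}}}
\newcommand{\Benc}{B_{\mathrm{enc}}}
\newcommand{\known}[1]{\langle #1\rangle}
\newcommand{\mm}{\mathfrak{m}}

\title{Secure Delegated Linear Algebra without Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Braverman and Newman showed that, under an LPN assumption, a weak client can
have an untrusted server multiply its matrices without revealing them, and at
little extra cost to the server. Their proof nests LPN to logarithmic depth,
has the client verify a table of partial products, and runs a hybrid argument
across the levels.

We give a proof with one level, no verification and no hybrid argument. It
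draws the LPN secret from the noise distribution, which a short classical
reduction allows. The assumption and the server's bounds are unchanged. The
client's bounds lose their additive security term, and initialization takes
one round instead of two.

\keywords{Delegation \and Data Privacy \and LPN \and Sparse Secrets \and
Matrix Multiplication}
\end{abstract}

\section{Introduction}

Computing on hidden data is usually far more expensive than computing in the
clear. Matrix multiplication is an exception. In the protocol of Braverman and
Newman~\cite{BN}, a client adds pseudorandom masks to both operands, a server
multiplies the results, and the client removes the effect of the masks. The
difficulty is to make this last step much cheaper than the multiplication.

Learning Parity with Noise (LPN) supplies masks $T+LG$, where $L$ is a public
$n\times\delta n$ matrix, $G$ is uniform, and $T$ has about $n^\epsilon$
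nonzero entries per column. Products with $T$ are cheap, but products with $G$
are not. In~\cite{BN}, $G$ is therefore replaced by a smaller LPN mask, whose
own secret is replaced in turn, for logarithmically many levels. This recursion
shapes the rest of the proof. The client cannot afford the products of the
public matrices of the different levels, so it asks the server for them. It
builds its masks from the answers, so it must first verify them. Security is
then proved one level at a time.

\subsection{Our Contributions}

We reprove the main theorem of~\cite{BN} by taking $G$ to be \emph{sparse}.
Every product that the client computes then has a sparse factor, and no dense
term is left to recurse on. No message of the client depends on an answer of
the server, so privacy against a dishonest server needs no verification.

The proof consists of one identity (Equation~\eqref{eq:unmask}), one lemma
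(Lemma~\ref{lem:sparse}), and a count of operations. It uses no result
of~\cite{BN}. The lemma says that a sparse secret is as good as a uniform one,
and we prove it in full over every finite commutative ring.

\subsection{Related Work}

The problem, the theorem and the masking template are due to~\cite{BN}, where
the template is adapted from Beaver's triples~\cite{Beaver}. So is the idea of
letting the server apply $L^\top$ for the client. Vaikuntanathan and
Zamir~\cite{VZ} found a similar recursion independently.

The reduction from uniform secrets to secrets drawn from the noise distribution
is due to Applebaum, Cash, Peikert and Sahai~\cite{ACPS}, and we claim no credit
for the idea of Lemma~\ref{lem:sparse}. Our version spends a few extra rows so
as to work over any finite commutative ring with a loss of one bit.

The resulting masks are instances of dual LPN (see~\cite{BCGI}) with the
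systematic matrix $[\,I\mid L\,]$. Section~7.4 of~\cite{BN} considers replacing
the recursion by dual LPN, and rejects this because it would cost the server a
constant factor. Our observation is that in systematic form it does not: the
identity block is free, and $L$ has only $O(\delta n)$ columns.

Benhamouda et al.~\cite{EMVP} give other protocols for encrypted matrix-vector
products. They also build trapdoored matrices from $[\,I\mid C\,]$ with $C$
circulant, under a ring-LPN assumption (see also~\cite[Sect.~2.2]{HL}).
Maverick~\cite{Maverick} uses dual-LPN masks when the fixed matrix is public.
We know of no earlier proof of the theorem of~\cite{BN} that avoids recursion.

\section{The Delegation Model}

We use the model of~\cite{BN}. The ring $R$ is finite and commutative.%
\footnote{Both properties are implicit in~\cite{BN}, which samples uniformly
from $R$ and transposes a product in its security proof. We take $R$ to be given
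by a basis of its additive group and the multiplication table of that basis, as
any fixed ring can be. A linear system over $R$ is then a system of integer
congruences, and such systems are solvable in polynomial time~\cite{KB}.}
Costs count ring operations and sampled entries, and the client's costs are
expectations over its coins. A dense $a\times b$ by $b\times c$ product, cut
into square blocks, is charged
\[
  \mm(a,b,c)=abc\cdot\min(a,b,c)^{\omega-3}
\]
up to a constant, where $\omega\in[2,3]$ is the matrix multiplication exponent.
A protocol is \emph{$(c_c,c_s)$-efficient} if the client and the server do at
most $c_c$ and $c_s$ times the work that they would do if the inputs and outputs
were sent in the clear.

A protocol is \emph{$\lambda$-bit computational zero-knowledge} (CZK) if, for
all inputs, the view of any server, honest or not, is $\lambda$-bit
indistinguishable from the output of a simulator that knows only the public
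parameters. As in~\cite{BN}, a reduction that adds polynomial time and divides
the advantage by $2^b$ is counted as losing $b$ bits.

\section{The Problem and the Main Theorem}

\begin{definition}[Matrix-Matrices~\cite{BN}]
The client holds $A\in R^{m\times n}$ and receives
$B_1,\dots,B_t\in R^{n\times l}$ one at a time. It must output each $AB_i$
before it sees the next input. The cases $t=1$ and $l=1$ are called
Matrix-Matrix and Matrix-Vectors.
\end{definition}

The numbers $m,l,t$ are polynomial in $n$. Fix $\delta,\epsilon\in(0,1)$ and a
security parameter $\lambda$. Let $\iota$ be the subspace dimension above which
LPN is secure (Section~\ref{sec:lpn}), and put
$\nu=\max(\lambda/\lg|R|,\iota)$. The analysis in~\cite{BN} descends from
dimension $n$ to dimension $\nu$ by factors of $\delta$, so we assume
$\delta n\ge\iota$. Appendix~\ref{app:small} covers smaller $n$. Hidden
constants depend on $\delta$ only through $1/(1-\delta)$, and may depend on $R$.

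\begin{theorem}\label{thm:main}
If the LPN assumption holds for $R,\delta,\epsilon$, then Protocol~1 solves
Matrix-Matrices exactly, with the following guarantees.
\begin{itemize}
\item It is $\lambda$-bit CZK.
\item Initialization costs the client $O(n(m+n)n^\epsilon)$ and the server
\[
  O\bigl(n^\omega\delta^{\omega-1}
   +n\max(m,\delta n)\min(m,\delta n)^{\omega-2}\bigr).
\]
\item An online step costs the client $O((m+n)l\,n^\epsilon)$. It costs the
server one $m\times n$ by $n\times l$ product, plus
\[
  O\bigl(n\max(\delta n,l)\min(\delta n,l)^{\omega-2}\bigr).
\]
\item Initialization takes one round, and so does each online step.
\item The client sends $1+O(\frac{\delta n}{m+l})$ times the size of the input.
The two parties together send $1+O(\delta+\frac{\delta n}{m+l})$ times the size
of the input and output.
\end{itemize}
In particular, if $m=\Omega(n)$, the protocol is
$(O(n^\epsilon),\,1+O(\delta^{\omega-2}))$-efficient for Matrix-Matrix with
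$l=\Omega(n)$. The same holds for Matrix-Vectors after an initialization that
costs as much as $O(\max(n^\epsilon,(\delta n)^{\omega-2}))$ plaintext
matrix-vector products.
\end{theorem}

This gives Theorem~1 of~\cite{BN}, which has the same server bounds, allows two
rounds of initialization, and has $n^\epsilon+\nu^{\omega-2}$ and
$n^\epsilon+\nu$ in place of $n^\epsilon$ in the two client bounds. We have made
two phrases of that statement precise.

First, \cite{BN} gives the ratio $1+O(\frac{\delta n}{m+l})$ for total
communication against input size. This cannot literally include the replies,
since for $m=n=l$ the product alone is half as large as the input. We prove the
ratio for the client's messages in all cases, and for both directions against
input and output when $m+l=O(n)$. Outside that range, the replies in~\cite{BN}
incur the same additional $O(\delta)$ as ours.

Second, we read the amortization claim as a bound on the cost of initialization,
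and the Matrix-Matrix claim as concerning $l=\Omega(n)$, following the analysis
in~\cite[Appendix~A.1]{BN}. Section~\ref{sec:perf} also gives the Matrix-Vectors
ratio for every $t$ with initialization included.

\section{The LPN Assumption and Choice of Parameters}\label{sec:lpn}

Let $\D$ be the distribution that is uniform on $R$ with probability $\mu$ and
is $0$ otherwise. We write $X\from\D^{a\times b}$ for a matrix of independent
such entries, and $X\from R^{a\times b}$ for a uniform matrix.

\begin{definition}
Let $\kappa=\lceil\delta N\rceil$ and $\mu=N^{\epsilon-1}$. The problem
$\LPN(N)$ is to distinguish $(K,KV+\Delta)$ from $(K,U)$, where
\[
  K\from R^{N\times\kappa},\quad V\from R^{\kappa\times w},\quad
  \Delta\from\D^{N\times w},\quad U\from R^{N\times w},
\]
and the number $w$ of columns is polynomial.
\end{definition}

The assumption, in the form used by~\cite[Lemma~1]{BN}, is that $\LPN(N)$ has
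$\lambda+\lg\lg n+1$ bits of security whenever $\delta N\ge\iota$. We need only
$\lambda+1$ bits, and only for one value of $N$. From now on, set
\[
  r=\lceil\lg\lg|R|\rceil+1,\qquad
  N=\Bigl\lceil\frac{n+r}{1-\delta}\Bigr\rceil,\qquad k=N-n,
\]
with $\kappa$ and $\mu$ as in the definition. Then
$\delta N\ge\delta n\ge\iota$, so the assumption applies. Since
$N-\kappa=\lfloor(1-\delta)N\rfloor\ge n+r$ and
$k\le(\delta n+r)/(1-\delta)+1$, we have
\begin{equation}\label{eq:params}
  k\ge\kappa+r,\qquad k=O(\delta n),\qquad N\mu=O(n^\epsilon).
\end{equation}
These constants do not depend on $R$ once $r\le\delta n$. For $32$-bit words,
$r=6$.

\section{A One-Level Delegated Matrix-Matrices Protocol}

\subsection{Protocol Structure}

The client gives the server a uniform matrix $L$ and the masked matrix
$\Aenc=A+S+HL^\top$, where $S$ and $H$ are sparse. The server then has one task:
given a matrix $X$, it returns $\Aenc X$ and $L^\top X$. From this reply the
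client obtains
\begin{equation}\label{eq:unmask}
  AX=\known{\Aenc X}-SX-H\known{L^\top X}
\end{equation}
using sparse products only. As in~\cite{BN}, angle brackets mark a value that is
already available. The client uses~\eqref{eq:unmask} once with $X=L$, and then
once for each masked input.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Protocol 1: Matrix-Matrices with Sparse Secrets}

\medskip
\textbf{Initialization}, on input $A\in R^{m\times n}$:
\begin{enumerate}
\item Sample $L\from R^{n\times k}$, $S\from\D^{m\times n}$ and
      $H\from\D^{m\times k}$.
\item Send $L$ and $\Aenc=A+S+HL^\top$. Receive $\Aenc L$ and $L^\top L$.
\item Compute $AL$ by~\eqref{eq:unmask} and store it.
\end{enumerate}

\textbf{Online step}, on input $B\in R^{n\times l}$:
\begin{enumerate}
\item Sample fresh $T\from\D^{n\times l}$ and $G\from\D^{k\times l}$.
\item Send $\Benc=B+T+LG$. Receive $\Aenc\Benc$ and $L^\top\Benc$.
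\item Compute $A\Benc$ by~\eqref{eq:unmask}. Output
      $\known{A\Benc}-AT-\known{AL}G$.
\end{enumerate}
\end{minipage}}
\end{center}

The theorem of~\cite{BN} is stated for Protocol~3 of that paper, whose
dimensions, noise rates and number of checks are inputs chosen in the proof.
Protocol~1 is that protocol with the degenerate choice
\[
  d=2,\qquad (n_1,n_2)=(k,0),\qquad \mu_1=\mu_2=\mu,\qquad \lambda'=0,
\]
once we drop requests for matrices that the client already holds and merge the
two initial rounds. The level-by-level proof does not apply to this choice,
because the second level on its own outputs bare noise.

\subsection{Correctness and Security}

With an honest server, \eqref{eq:unmask} holds by the definition of $\Aenc$, and
the output is $A(\Benc-T-LG)=AB$. The round counts are visible in the protocol.

\begin{proposition}\label{prop:czk}
Protocol~1 is $\lambda$-bit CZK.
\end{proposition}

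\begin{proof}
Put $w=m+tl$. Whatever the server replies, the client's messages are $L$ and the
blocks of the $n\times w$ matrix $D+E+LF$, with the first block transposed,
where
\[
  D=[\,A^\top\ B_1\cdots B_t\,],\quad
  E=[\,S^\top\ T_1\cdots T_t\,],\quad
  F=[\,H^\top\ G_1\cdots G_t\,].
\]
The simulator runs the server on uniform messages of the same shapes. Suppose
that a test tells the real view from the simulated one. Given a pair $(L,Z)$,
run the server on $L$ and the blocks of $D+Z$, and apply the test. If $Z=E+LF$
we get the real view, and if $Z$ is uniform we get the simulated one. By the
next lemma, this breaks $\LPN(N)$ with a loss of at most one bit.\qed
\end{proof}

\begin{lemma}\label{lem:sparse}
Let $L\from R^{n\times k}$, $E\from\D^{n\times w}$, $F\from\D^{k\times w}$ and
$U\from R^{n\times w}$. If an algorithm $\mathcal A$ distinguishes $(L,E+LF)$
from $(L,U)$ with advantage $\alpha$, then $\LPN(N)$ can be solved with
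advantage at least $\alpha/2$, using one call to $\mathcal A$ and polynomial
additional time.
\end{lemma}

\begin{proof}
Let $(K,Y)$ be the LPN challenge. Write $K_1,Y_1$ for the first $k$ rows of
$K,Y$, and $K_2,Y_2$ for the remaining $n$ rows.

We first show that $K_1$ has a left inverse with probability at least $1/2$. If
it has none, its rows do not generate $R^\kappa$, so they lie in a maximal
proper submodule. The quotient by this submodule is simple, and hence isomorphic
to a residue field $\F=R/\mathfrak p$. The quotient map is $x\mapsto x\cdot v$
for some nonzero $v\in\F^\kappa$, so $K_1v=0$ over $\F$. For fixed $\mathfrak p$
and $v$, this has probability $|\F|^{-k}$. By the Chinese remainder theorem, $R$
has at most $\lg|R|$ maximal ideals. By a union bound and~\eqref{eq:params}, the
probability of having no left inverse is at most
\[
  \sum_{\mathfrak p}|R/\mathfrak p|^{\kappa-k}\le2^{-r}\lg|R|\le\tfrac12 .
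\]

The reduction solves the linear system $JK_1=I$, and outputs $0$ if there is no
solution. Otherwise it samples $W\from R^{n\times k}$ and outputs
$\mathcal A(L,Z)$, where
\[
  L=W-(WK_1+K_2)J,\qquad Z=LY_1+Y_2 .
\]
Fix $K_1$ and $J$. The map $(W,K_2)\mapsto L$ is additive, and it is onto
because $K_2=-WK_1$ gives $L=W$. So $L$ is uniform. Also $LK_1+K_2=0$.

If $Y=KV+\Delta$, call the first $k$ rows of $\Delta$ by the name $F$ and the
rest $E$. They are independent of $L$, and
\[
  Z=(LK_1+K_2)V+LF+E=E+LF .
\]
If $Y$ is uniform, then $Y_2$ makes $Z$ uniform and independent of $L$. The
advantage is therefore exactly $\alpha\cdot\Pr[J\text{ exists}]\ge\alpha/2$.\qed
\end{proof}

\subsection{Performance}\label{sec:perf}

\paragraph{Client.}
By~\eqref{eq:params}, each row of $S$ and $H$, and each column of $T$ and $G$,
has $O(n^\epsilon)$ nonzero entries in expectation. Every product that the
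client computes has one of these matrices as a factor, and so costs
$O(n^\epsilon)$ per entry of the result. During initialization, each matrix that
it samples or computes has $O(n(m+n))$ entries. During an online step, each has
$O((m+n)l)$ entries. This gives both client bounds.

\paragraph{Server.}
Beyond the products $\Aenc\Benc$, the server computes $L^\top L$ and $\Aenc L$
once, and $L^\top\Benc$ once per step. Since $k=O(\delta n)$, these cost
\[
  O(\mm(a,n,\delta n))
   =O\bigl(n\max(a,\delta n)\min(a,\delta n)^{\omega-2}\bigr)
\]
with $a=\delta n$, $a=m$ and $a=l$ respectively. This gives both server bounds.

\paragraph{Communication.}
The input has $n(m+tl)$ entries, and the client sends $nk$ more than that. The
output has $mtl$ entries, and the server sends $k(k+m+tl)$ more than that.
Relative to the input, the two excesses are $O(\frac{\delta n}{m+l})$ and
$O(\delta+\frac{\delta n}{m+l})$.

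\paragraph{Efficiency for $m=\Omega(n)$.}
In the clear, the client handles $mn+tl(m+n)$ entries, and its total work here
is $O(n^\epsilon)$ times that. Initialization costs the client
$O(mn\cdot n^\epsilon)$ and the server $O(mn\cdot(\delta n)^{\omega-2})$.

For Matrix-Matrix with $l=\Omega(n)$, the server's overhead is
$O((m+l)n(\delta n)^{\omega-2})$. This is an $O(\delta^{\omega-2})$ fraction of
$\mm(m,n,l)=\Theta(ml\,n^{\omega-2})$.

For Matrix-Vectors, a plaintext step costs $mn$, and the overhead per step is
$O(\delta n^2)=O(\delta^{\omega-2}mn)$. With initialization included, the
server's ratio after $t$ steps is $1+O(\delta+(\delta n)^{\omega-2}/t)$, which
is $1+O(\delta^{\omega-2})$ once $t\ge n^{\omega-2}$. This completes the proof
of Theorem~\ref{thm:main}.\qed

\subsection{Detecting Wrong Replies}

Apart from its main theorem, \cite{BN} shows that the client can catch a server
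that deviates. The proof above needs no such test, but one is easily added.
Every correct reply has the form $MX$, where $M$ is $\Aenc$ stacked on $L^\top$.
So we can use Freivalds' test~\cite{Freivalds} with a reusable key, as
in~\cite{Slalom}. The client samples a secret $Q\from R^{\lambda'\times(m+k)}$,
stores $QM$, and halts at the first reply $Z$ with $QZ\ne\known{QM}X$.

Correct replies always pass, so the first wrong reply is independent of $Q$. Let
$z$ be a nonzero column of its error $Z-MX$. The entries of $Qz$ are independent
and uniform on the ideal generated by the entries of $z$. Hence a wrong reply is
ever accepted with probability at most $q^{-\lambda'}$, where $q\ge2$ is the
size of the smallest nonzero ideal of $R$. (For a field, $q=|R|$. For
$\mathbb Z/2^{32}\mathbb Z$, only $q=2$.) The verdicts depend only on $Q$ and
the transcript, so the simulator can compute them and
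Proposition~\ref{prop:czk} still holds.

Taking $\lambda'=\lceil\lambda/\lg q\rceil=O(\nu)$ gives error $2^{-\lambda}$.
For $\nu\le n$, as assumed in~\cite{BN}, the test costs the client
$O(n(m+n)\nu^{\omega-2})$ at initialization and $O((m+n)l\nu)$ per step. Both
are within the bounds of~\cite{BN}.

\section{Conclusion and Further Questions}

One LPN instance with a sparse secret suffices for secure delegated linear
algebra at the costs proved in~\cite{BN}. We have not benchmarked the protocol.
Our masks are also not trapdoored matrices on their own, since the client relies
on the server for $L^\top X$. It would be interesting to know whether the
recursion can be removed from the stand-alone construction of~\cite{VZ} as well,
without passing to a structured form of LPN.

\appendix

\section{Dimensions below the LPN Threshold}\label{app:small}

Suppose that $\delta n<\iota$. This range lies outside the recursion
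of~\cite{BN}, but the bounds stated there, with their terms in $\nu$, can still
be met.

If $n\le\nu$, the client computes each $AB_i$ itself at cost $O(ml\nu)$.

Otherwise, choose $N$, $k$ and $\mu$ as for the inner dimension
$\lceil\iota/\delta\rceil>n$, and run Protocol~1 with these values of $k$ and
$\mu$. Deleting rows preserves the conclusion of Lemma~\ref{lem:sparse}, so
security is unchanged. We have $k=O(\nu)=O(n)$ and $\mu\le n^{\epsilon-1}$, so
the sparse products still cost $O(n^\epsilon)$ per entry. The client now keeps
$L$ and computes $AL$ and $L^\top\Benc$ itself, at costs
$O(n(m+n)\nu^{\omega-2})$ and $O(nl\nu)$. The server computes only
$\Aenc\Benc$, so there is no overhead in server work or in communication.

\end{document}
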